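# The Redundancy Curve: Exact Error of Diversified Uncertainty Sampling at Every Shortlist Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How many uncertain points should be shortlisted before a batch is diversified? ScatterSample keeps the $rB$ most uncertain of $N$ points, clusters them, and labels one point per cluster. Its accuracy is observed to peak at an intermediate redundancy $r$. We compute the dependence on $r$ in the method's Gaussian process model, with noisy labels and in every dimension. After many rounds with shortlist fraction $\alpha=rB/N$, the mean squared error relative to random sampling tends to
$$F(\alpha)=1-(1-\alpha)(1-\beta(\alpha)),$$
where $\beta$ is determined by the pool distribution and the equilibrium measure of its support. Pure uncertainty sampling therefore ties with random sampling, and **every intermediate shortlist fraction strictly beats both**. If the two measures have total variation distance $\Delta$, the choice $\alpha=1-\Delta$ achieves $1-\Delta^2$, within a factor of two of the best shortlist. On a disc the best fraction is exactly $5/9$.

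## 1 Introduction

Why should a compromise between two sampling rules beat both of them? The DiverseUncertainty step of ScatterSample [DIA+22] has one parameter, the sampling redundancy $r$. At $r=1$ it is MaxUncertainty, which labels the most uncertain points. When the shortlist is the whole pool, it ignores uncertainty altogether. The ablation in [DIA+22, Sec. 6.2] finds the best accuracy at an intermediate $r$. The theorem in that paper compares two idealized batches, for one round and in one dimension, and does not involve $r$. We ask for the error of the iterated algorithm as a function of $r$.

**Challenges of analyzing the redundancy.** There are two.

- *Challenge 1:* Each shortlist depends on all earlier queries, and the effective dimension of the model grows during the run.
- *Challenge 2:* The queries may form a pattern at the finest scale that the model resolves. Their limiting density alone need not determine the error.

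**Our approach.** We read shortlisting as a Frank–Wolfe iteration under a density cap and show that its duality gap vanishes. This bounds the error from above. Averaging the design over small translations bounds the error from below, whatever its fine structure. The two bounds are compatible with only one limiting design.

**Our contributions.**

- **Insight:** A shortlist of fraction $\alpha$ drives the queries to the equilibrium density, rescaled and cut off at $1/\alpha$ times the pool density.
- **Effectiveness:** The best shortlist length is governed by the overlap of these two densities. The gain is exponential in the dimension on cubes and can grow linearly with the number of clusters.
- **Theoretical guarantees:** Theorem 5.1 gives the asymptotic error, including its constant, for every $\alpha$. It covers both $k$-means and random selection from the shortlist.

## 2 Related Work

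**Shortlists in active learning.** Filtering by uncertainty and then diversifying appears in [WIB15, Zhd19, CDG+21]. Zhdanov [Zhd19] uses $k$-means and observes that larger pools call for a larger filtering factor. For Gaussian processes, uncertainty sampling and random sampling have error $O(\gamma_n/n)$, where $\gamma_n$ is the maximum information gain [SKKS10, TOI+25]. Takeno et al. [TOI+25] prove this bound for sampling from the worst-case member of a family of distributions, which includes random selection from a shortlist. The bound is the same for all these rules, so it cannot rank them.

**Bounded designs.** Optimal design under a density cap goes back to [Wyn82, Fed89]. The closest work is that of Pronzato [Pro06] and Pronzato and Wang [PW20]. They prove that thresholding at a quantile converges to the optimal capped information matrix in a fixed finite-dimensional model. The link between quantiles and caps is theirs. Capped designs for polynomials of fixed degree are studied in [RS23]. Our model is infinite-dimensional, and we evaluate both the limiting design and its prediction error.

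**Equilibrium measures and quantization.** Uncapped D-optimal polynomial designs converge to the equilibrium measure [BBLW10]. Our main external tool is the convergence criterion of [BBW11]. Huang [Hua26] obtains pointwise Christoffel asymptotics for fixed measures with continuous density, whereas our designs are atomic and adaptive. Lemma B.2 is a quantitative form of the classical equidistribution of optimal quantizers [GL00]. We know of no earlier formula for the error as a function of the shortlist size.

## 3 Preliminaries

**Problem statement.** The pool of propagated features is a probability measure $\rho$ on $E\subset\mathbb R^d$. The set $E$ is a finite union of disjoint convex bodies, the clusters. The density $\rho'$ is continuous and positive on $E$. The model of [DIA+22] has $\rho$ uniform on a union of balls.

The target is a Gaussian process with known mean and kernel
$$K(x,y)=\exp\left(-\tfrac12(x-y)^\top\Sigma^{-1}(x-y)\right).$$
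We add one assumption to that model: each query has independent Gaussian noise of variance $\sigma^2>0$. Repeated queries are allowed. There are $T$ rounds of $B$ queries, and $n=BT$. If $v_t$ is the posterior variance after $t$ rounds, the Bayes error is $\mathrm{MSE}=\int v_T\,d\rho$.

**Equilibrium measure.** Let $\eta=\eta_E$ be the pluripotential equilibrium probability measure of $E$ [Kli91]. For $d=1$ it minimizes logarithmic energy. On a box it is the product of arcsine laws, and on the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ [BT86].

Write $h=d\eta/d\rho$ on the interior of $E$. Appendix A shows that $h$ exists and is positive, locally bounded, and essentially unbounded.

## 4 Sampling rules

### 4.1 Selecting the uncertain points

Fix $\alpha\in(0,1]$. The first candidate set is $\mathcal C_0=E$. For $t\ge1$, the set $\mathcal C_t$ is the superlevel set of $v_t$ in $E$ that has $\rho$-mass $\alpha$. It is well defined by Lemma B.1. This is the large-pool form of keeping the top $rB=\alpha N$ points.

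**MaxUncertainty** is the case $\alpha=0$: it places all $B$ queries at maximizers of $v_t$.

### 4.2 Diversifying uncertain points

- **DiverseUncertainty** computes optimal $B$-means centers for $\rho$ restricted to $\mathcal C_t$. For each center it queries a nearest point of $\mathcal C_t$.
- **RandomSelect** draws $B$ independent points from $\rho$ conditioned on $\mathcal C_t$. At $\alpha=1$ this is random sampling.

## 5 Theoretical analysis

### 5.1 Analysis setup

Put
$$\ell=\log n,\qquad D=\frac1{d!}\left(\frac{\log n}{\log\log n}\right)^d .$$
A quantity is *negligible* if it is $o(\ell^{-C})$ for every $C$. We let $n\to\infty$ with $1/B$ and $1/T$ negligible, as for $B=T=\sqrt n$. The pool, kernel and noise level stay fixed.

For $0<\alpha<1$, define $\beta=\beta(\alpha)$ by
$$\int\min\left\{\frac1\alpha,\frac h\beta\right\}d\rho=1. \tag{1}$$
The integral is continuous in $\beta$, tends to $1/\alpha$ as $\beta\downarrow0$, and is strictly decreasing once below $1/\alpha$. At $\beta=1$ it is less than $1$, because $h$ is unbounded. So (1) has a unique solution, and $0<\beta<1$. The pairs $(\alpha,\beta)$ lie on the precision–recall curve of the two distributions in the sense of [SBL+18].

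Define $F(0)=F(1)=1$, and otherwise
$$F(\alpha)=1-(1-\alpha)(1-\beta(\alpha)).$$

### 5.2 MaxUncertainty, DiverseUncertainty and random sampling

**Theorem 5.1.** *Consider any of the following cases.*

1. *$\alpha=0$, with MaxUncertainty, or with any rule whose queries lie in superlevel sets of $v_t$ of uniformly negligible mass.*
2. *$0<\alpha\le1$, with RandomSelect.*
3. *$0<\alpha\le1$, with DiverseUncertainty and uniform $\rho$.*

*Then*
$$\mathrm{MSE}=\bigl(F(\alpha)+o(1)\bigr)\frac{\sigma^2D}{n}.$$
*For $0<\alpha<1$, the empirical distribution of the queries converges weakly to $\min\{1/\alpha,\,h/\beta\}\,\rho$. In case 2, the limits hold in probability.*

The proof is in Appendices A and B. Informally, a design with density $q$ relative to $\rho$ has local error $h/q$, in units of $\sigma^2D/n$. Random sampling has $q=1$ and MaxUncertainty has $q=h$, so both have average error $1$. The shortlist caps $q$ where $h$ is large and spends the saved queries on the rest of the pool.

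**Corollary 5.2.** *Let $\Delta=1-\int\min\{1,h\}\,d\rho\in(0,1)$ be the total variation distance between $\rho$ and $\eta$. Then*
$$1-\Delta\le F(\alpha)<1\quad(0<\alpha<1),\qquad F(1-\Delta)=1-\Delta^2 .$$
*In particular, $\alpha=1-\Delta$ is within a factor $1+\Delta<2$ of the best shortlist fraction.*

*Proof.* The strict inequality follows from $\beta<1$. Equation (1) gives $1\ge(1-\Delta)/\max\{\alpha,\beta\}$, and $F\ge\max\{\alpha,\beta\}$. Finally, $\alpha=\beta=1-\Delta$ solves (1). ∎

Three consequences bear on the design of the algorithm.

- The curve depends on neither the bandwidth nor the noise level. By contrast, the one-round lower bound of [DIA+22] grows with the bandwidth.
- The redundancy should scale with $N/B$. By case 1, no way of diversifying a negligible shortlist improves on MaxUncertainty to first order.
- On uniform pools, $k$-means and random selection agree to first order. The long-run gain comes from the length of the shortlist.

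## 6 Examples

All pools in this section are uniform.

**One disc.** Here $h=1/(2\sqrt y)$, where $y=1-|x|^2$ is uniform on $[0,1]$. Suppose the two terms in (1) cross at $y=s^2$. Then $\beta/\alpha=1/(2s)$ and $s^2/\alpha+(1-s)/\beta=1$. Hence $\alpha=2s-s^2$ and $\beta=1-s/2$, so
$$F(\alpha)=1-\tfrac12(1-\alpha)\left(1-\sqrt{1-\alpha}\right).$$
The unique minimum is $25/27$, at $\alpha=5/9$.

**Cubes.** On $[-1,1]^d$, the product formula for $\eta$ gives
$$1-\Delta\le\int\sqrt h\,d\rho=\left(\frac{\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}\right)^d<0.957^d .$$
Thus $F(1-\Delta)\le2\cdot0.957^d$. The shortlist beats both extremes by a factor exponential in $d$.

**Unequal clusters.** Take $m$ intervals of fixed lengths centered at $R,2R,\dots,mR$, one of which holds all but $\varepsilon$ of the pool. The least logarithmic energy with cluster masses $p_j$ is $(\sum p_j^2-1)\log R+O(1)$. So $\eta$ gives each cluster mass $1/m+o(1)$ as $R\to\infty$. Therefore $1-\Delta\le1/m+\varepsilon+o(1)$, and $F(1-\Delta)\le2/m+2\varepsilon+o(1)$.

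## 7 Conclusion

In the noisy Gaussian process model:

- the long-run effect of the sampling redundancy is the explicit curve $F$;
- the two ends of the curve tie, and its whole interior lies strictly below them;
- the overlap $1-\Delta$ is a near-optimal shortlist fraction.

The results concern an infinite pool and exact $k$-means, in place of $k$-means++. They need positive noise. The effective degree $\log n/\log\log n$ grows slowly, so we make no claim about accuracy at practical budgets or for trained graph networks.

## Appendix A: Proof of Theorem 5.1

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Measures converge weakly.

### A.1 Background

Call $(\Omega,\lambda)$ *admissible* if $\Omega$ is a finite union of disjoint convex bodies and $\lambda$ is a probability measure on $\Omega$ with $\lambda(\mathrm{Ball}(x,s))\ge cs^C$ for $x\in\Omega$ and $s\le1$. We use three known facts.

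**(P1)** For admissible $(\Omega,\lambda)$ and polynomials $p$ of degree at most $j$, where $j\ge1$,
$$\sup_\Omega(|p|+|\nabla p|)\le Cj^C\|p\|_{L^2(\lambda)}.$$
This follows from Markov's inequality on convex bodies [Wil74], which also keeps $|p|$ above half its maximum within distance $c/j^2$ of a maximizer.

**(P2)** [BBW11, Theorem C] Let $\lambda_j$ be probability measures on $\Omega$ with $\sup_\Omega p^2\le e^{o(j)}\int p^2d\lambda_j$ whenever $\deg p\le j$. Put $\Lambda_j(x)=\sup_{\deg p\le j}p(x)^2/\int p^2d\lambda_j$. Then $\Lambda_j\lambda_j/\binom{j+d}d\to\eta_\Omega$.

**(P3)** If $E_\varepsilon$ is the closed $\varepsilon$-neighborhood of $E$, then $\eta_{E_\varepsilon}\to\eta_E$ as $\varepsilon\downarrow0$. Indeed, the extremal functions increase to that of $E$ [Kli91, Ch. 5], and the Monge–Ampère operator is continuous along such limits [BT82].

Applying (P2) to Lebesgue measure shows that $\Omega\subset\Omega'$ implies $\eta_\Omega\ge\eta_{\Omega'}$ on the interior of $\Omega$. Comparison with boxes inside $E$ shows that $h$ exists and is locally bounded. Comparison with the smallest axis-parallel box containing $E$ shows that $h$ is positive and essentially unbounded.

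Let $H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$, and let $k_x=K(x,\cdot)$. For a finite measure $\nu$, define
$$M_\nu=\int k_x\otimes k_x\,d\nu,\qquad A_\nu=\sigma^2I+M_\nu,\qquad Q_\nu(f)=\sigma^2\|f\|_H^2+\int f^2d\nu,$$
$$u_\nu(x)=\langle k_x,A_\nu^{-1}k_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{Q_\nu(f)},\qquad L(\nu)=\log\det(A_\nu/\sigma^2).$$
If $\nu$ counts the queries, the posterior variance is $\sigma^2u_\nu$. Concavity of $\log\det$, and $\det(I+R)\ge1+\operatorname{tr}R$ for $R\succeq0$, give
$$L(\nu')\le L(\nu)+\int u_\nu\,d(\nu'-\nu),\qquad L(\nu+\xi)\ge L(\nu)+\log\left(1+\int u_\nu\,d\xi\right). \tag{2}$$

### A.2 Two estimates for general designs

Both lemmas are unaffected by a linear change of coordinates, so we take $\Sigma=I$ in their proofs. Then $e_{\mathbf a}=\omega\,x^{\mathbf a}/\sqrt{\mathbf a!}$, with $\omega=e^{-|x|^2/2}$, is an orthonormal basis of $H$.

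**Lemma A.1.** *Let $(\Omega,\lambda)$ be admissible. The following hold uniformly over measures $\nu$ on $\Omega$ of mass at most $n$.*

*(a) $\int u_\nu\,d\nu\le(1+o(1))D$.*

*(b) If $n\int f^2d\lambda\le\ell^CQ_\nu(f)$ for all $f\in H$, then $u_\nu\nu/D\to\eta_\Omega$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $j_\pm=\lfloor(1\pm\varepsilon)\ell/\log\ell\rfloor$. Then $j_\pm!=n^{1\pm\varepsilon+o(1)}$ and $\binom{j_\pm+d}{d}\sim(1\pm\varepsilon)^dD$.

(a) We have $\int u_\nu d\nu=\operatorname{tr}(M_\nu A_\nu^{-1})$. The operator $M_\nu A_\nu^{-1}$ is bounded above by both $I$ and $M_\nu/\sigma^2$. Use the first bound for $|\mathbf a|\le j_+$ and the second for the other basis vectors. Since $\sum_{|\mathbf a|>j}e_{\mathbf a}^2\le C^{j+1}/(j+1)!$ on $\Omega$, the trace is at most $\binom{j_++d}d+o(1)$. Let $\varepsilon\to0$.

(b) Let $f=\omega p$ with $\deg p\le j=j_-$. As $\Omega$ contains a cube, the coefficients of $p$ are at most $C^j\sup_\Omega|p|$. By (P1) and the hypothesis,
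$$\|f\|_H^2\le j!\,C^j\sup_\Omega p^2\le n^{1-\varepsilon+o(1)}\int f^2d\lambda\le n^{-\varepsilon+o(1)}Q_\nu(f).$$
Hence $Q_\nu(f)=(1+o(1))\int p^2\omega^2d\nu$, uniformly in $p$.

Let $\lambda_j$ be $\omega^2\nu$ normalized to mass one. The variational formula for $u_\nu$ gives $u_\nu\nu\ge(1-o(1))\Lambda_j\lambda_j$. Since $\omega^2\nu$ has mass at most $n$, (P1) and the hypothesis also give $\sup_\Omega p^2\le\ell^C\int p^2d\lambda_j$. Here $\ell^C=e^{o(j)}$, so (P2) applies.

Thus every limit point of $u_\nu\nu/D$ dominates $(1-\varepsilon)^d\eta_\Omega$, for every $\varepsilon$. By (a) it has mass at most one, so it equals $\eta_\Omega$. ∎

**Lemma A.2.** *If $\nu$ has mass at most $n$, then the supremum and Lipschitz constant of $u_\nu$ on $E$ are at most $\ell^C\int u_\nu\,d\rho$.*

*Proof.* Write $u_\nu=\|\Phi\|^2$ with $\Phi(x)=\sum_{\mathbf a}e_{\mathbf a}(x)A_\nu^{-1/2}e_{\mathbf a}$. The terms with $|\mathbf a|>\lceil\ell\rceil$ contribute $O(1/n)$ to $\Phi$ and its gradient on $E$. The other terms form $\omega$ times an $H$-valued polynomial. Applying (P1) to each unit-vector component gives
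$$\sup_E(\|\Phi\|+\|\nabla\Phi\|)\le\ell^C\bigl(\|\Phi\|_{L^2(\rho)}+1/n\bigr).$$
The last term is absorbed because $u_\nu\ge1/(\sigma^2+n)$. The claim follows, since the clusters are convex and separated. ∎

### A.3 The dynamics

Let $\xi_t$ count the queries of round $t=0,\dots,T-1$, and let $\nu_t=\sum_{s<t}\xi_s$. Write $u_t=u_{\nu_t}$, $L_t=L(\nu_t)$ and
$$m_t=\max\left\{\int u_t\,d\pi:\ \pi\text{ a probability measure on }E,\ \alpha\pi\le\rho\right\}.$$
The sequence $m_t$ is nonincreasing, and $m_t\ge\int u_t\,d\rho$.

Call a run *balanced* if there are probability measures $\pi_t$ on $E$ and a negligible $\delta$ such that, for all $t<T$,
$$\alpha\pi_t\le\rho,\qquad\int u_t\,d\pi_t\ge(1-\delta)m_t,\qquad W_1(\xi_t/B,\pi_t)\le\delta .$$
Here $W_1$ is the Wasserstein distance. Appendix B shows that the runs in Theorem 5.1 are balanced, with probability tending to one in case 2. From now on we consider any sequence of balanced runs. By Lemma A.2, after enlarging the negligible $\delta$,
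$$\int u_t\,d\xi_t\ge(1-\delta)Bm_t,\qquad\int u_t\,d\nu_T\le(1+\delta)nm_t. \tag{3}$$

**Lemma A.3.** *We have $nm_T\le(1+o(1))D$ and $u_T\nu_T/D\to\eta$.*

*Proof.* Let $D^+=(1+o(1))D$ be the bound in Lemma A.1(a). The derivative of $L(s\nu_T)$ with respect to $\log s$ is $\int u_{s\nu_T}\,d(s\nu_T)$. Therefore
$$L(s\nu_T)\ge L_T-D^+\log(1/s)\qquad(0<s\le1). \tag{4}$$
Since $L(\nu_T/n)\le\sigma^{-2}$, this gives $L_T\le CD\ell$.

*A crude bound.* By (2) and (3), the gain $g_t=L_{t+1}-L_t$ is at least $\log(1+(1-\delta)Bm_t)$. As $m_t$ is nonincreasing,
$$t\log(1+(1-\delta)Bm_t)\le CD\ell .$$
Put $t_0=\lceil T/\ell^2\rceil$. For $t_0\le t\le T$, it follows that $Bm_t$ is negligible, that $tBm_t\le CD\ell$, and that $nm_t\le CD\ell^3$.

Since $\int f^2d\rho\le m_tQ_{\nu_t}(f)$, Lemma A.1(b) applies to all these $\nu_t$. This proves the second claim. It also gives, uniformly for $t_0\le t<T$,
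$$\int u_t\,d\nu_t=D+o(D),\qquad tg_t\ge(1+\delta)\,tBm_t-o(D),$$
where the second estimate uses $\log(1+x)\ge x-x^2$.

*The sharp bound.* Set $y_t=L_T-L_t-D^+\log(T/t)$. Apply (4) with $s=t/T$, and then (2) and (3):
$$y_t\le L\left(\tfrac tT\nu_T\right)-L_t\le(1+\delta)\,tBm_t-\int u_t\,d\nu_t\le tg_t-D+o(D).$$
Consequently
$$ty_{t+1}=ty_t-tg_t+tD^+\log(1+1/t)\le(t-1)y_t+o(D).$$
Fix $s\in(0,1)$ and sum from $t_0$ up to $t=\lceil sT\rceil$. Since $(t_0-1)y_{t_0}\le t_0L_T=o(TD)$, we obtain $y_t\le o(D)$. Hence
$$(1-s-o(1))\,nm_T\le L_T-L_t\le D\log(1/s)+o(D).$$
Let $n\to\infty$ and then $s\uparrow1$. ∎

Put $w_n=nu_T/D$ and $\mu_n=\nu_T/n$. By Lemma A.3, the measures $w_n\rho$ have bounded mass. Pass to a subsequence along which
$$w_n\rho\to W,\qquad\mu_n\to\mu .$$
We must show that $W(E)=F(\alpha)$ and identify $\mu$.

### A.4 A lower bound by translation

**Lemma A.4.** *Suppose $W$ and $\mu$ have locally bounded densities $z$ and $q$ with respect to $\rho$ on the interior of $E$. Then $zq\ge h$ almost everywhere.*

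*Proof.* For small $\varepsilon>0$, let $\gamma$ be the probability density proportional to $(\varepsilon-|s|)_+$. Put $\nu'=\nu_T*\gamma$ and $f_s=f(\cdot+s)$. Translations are isometries of $H$, so
$$Q_{\nu'}(f)=\int Q_{\nu_T}(f_s)\gamma(s)\,ds .$$
Average the inequality $|f(x)|\le u_T(x-s)^{1/2}Q_{\nu_T}(f_s)^{1/2}$ over $s$ and apply Cauchy–Schwarz. This gives
$$u_{\nu'}\le u_T*\gamma .$$
Averaging $\int f_s^2\,d\rho\le m_TQ_{\nu_T}(f_s)$ gives $\int f^2d(\rho*\gamma)\le m_TQ_{\nu'}(f)$. The pair $(E_\varepsilon,\rho*\gamma)$ is admissible, so Lemma A.1(b) yields $u_{\nu'}\nu'/D\to\eta_{E_\varepsilon}$.

Let $\varphi\ge0$ be continuous and supported in the interior of $E$, at distance more than $\varepsilon$ from the boundary. On its support, $w_n*\gamma\to z*\gamma$ and $\mu_n*\gamma\to(q\rho')*\gamma$ uniformly. Therefore
$$\int\varphi\,d\eta_{E_\varepsilon}\le\int\varphi\,(z*\gamma)\,\bigl((q\rho')*\gamma\bigr)\,dx .$$
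Let $\varepsilon\downarrow0$. By (P3) and dominated convergence, $\int\varphi h\,d\rho\le\int\varphi zq\,d\rho$. ∎

### A.5 Identifying the limit

Let $\bar\mu_n=T^{-1}\sum_t\pi_t$. Then $\alpha\bar\mu_n\le\rho$ and $W_1(\bar\mu_n,\mu_n)\le\delta$. Lemmas A.2 and A.3 give
$$\bar\mu_n\to\mu,\qquad w_n\bar\mu_n\to\eta .$$
If $\alpha=1$, then $\bar\mu_n=\rho$, so $W=\eta$ and $W(E)=1$.

For $0<\alpha<1$, let $\tau_n$ be the upper $\alpha$-quantile of $w_n$ under $\rho$. Then $nm_T/D=\tau_n+\alpha^{-1}\int(w_n-\tau_n)_+d\rho$, and so
$$\frac{nm_T}D-\int w_n\,d\bar\mu_n=\frac1\alpha\int(w_n-\tau_n)_+\,d(\rho-\alpha\bar\mu_n)+\int(\tau_n-w_n)_+\,d\bar\mu_n .$$
For $\alpha=0$, the identity holds with $\tau_n=\max_Ew_n$ and the first term on the right omitted.

The left side is at most $o(1)$ by Lemma A.3. The terms on the right are nonnegative, so each tends to zero. Also $0\le\tau_n\le1+o(1)$, so we may assume $\tau_n\to\tau$. Taking limits in $w_n\bar\mu_n$ and in $w_n(\rho-\alpha\bar\mu_n)$ gives
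$$\alpha\mu\le\rho,\qquad\tau\mu\le\eta,\qquad0\le W-\alpha\eta\le\tau(\rho-\alpha\mu). \tag{5}$$

*Case $\alpha=0$.* Here $\tau_n\ge\int w_n\,d\bar\mu_n\to1$, so $\tau=1$. By (5), $\mu=\eta$ and $W\le\rho$. Lemma A.4 gives $z\ge1$, so $W=\rho$ and $W(E)=1$.

*Case $0<\alpha<1$.* By (5), the densities $z$ and $q$ exist and are locally bounded. Lemma A.4 and (5) give
$$h\le zq\le q\bigl(\alpha h+\tau(1-\alpha q)\bigr). \tag{6}$$
The outer inequality rearranges to
$$(1-\alpha q)(h-\tau q)\le0 .$$
Both factors are nonnegative by (5), so their product vanishes. If $\tau=0$, then $q=1/\alpha$ almost everywhere, contradicting $\int q\,d\rho=1$. Thus $q=\min\{1/\alpha,h/\tau\}$, and (1) forces $\tau=\beta(\alpha)$.

Equality now holds throughout (6), so $z=\alpha h+\beta(1-\alpha q)$. On the $\rho$-null set $\partial E$, (5) gives $W=\alpha\eta$. Hence
$$W=\alpha\eta+\beta(\rho-\alpha\mu),\qquad W(E)=\alpha+\beta(1-\alpha)=F(\alpha).$$
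These limits do not depend on the subsequence. Since $n\,\mathrm{MSE}/(\sigma^2D)=\int w_n\,d\rho$, the theorem follows. ∎

## Appendix B: The sampling rules are balanced

**Case 1.** Take $\pi_t=\xi_t/B$. A superlevel set of negligible mass cannot contain the part of $E$ within a suitable negligible distance of a maximizer of $u_t$. By Lemma A.2, its threshold is at least $(1-\delta)\max_Eu_t$ for a negligible $\delta$. This is the required inequality.

In cases 2 and 3, let $\pi_t$ be $\rho$ conditioned on $\mathcal C_t$. Then $\alpha\pi_t\le\rho$ and $\int u_t\,d\pi_t=m_t$. This includes $t=0$, where $u_0$ is constant. Only the Wasserstein bound remains.

**Case 2.** Use a grid of cubes of side $B^{-1/(2d+2)}$. By Hoeffding's inequality and a union bound, with probability tending to one, every cube count in every round is within $\ell\sqrt B$ of its conditional mean. On this event $W_1(\xi_t/B,\pi_t)\le C\ell B^{-1/(2d+2)}$, which is negligible.

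**Case 3** needs two lemmas.

**Lemma B.1.** *For $t\ge1$, the function $v_t$ takes each value at most $C\ell$ times on the intersection of $E$ with any line. In particular, its level sets in $E$ are null, and $\mathcal C_t$ meets each line in $O(\ell)$ intervals.*

*Proof.* Write $G=1-v_t=\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k$, with the usual kernel vector and matrix of the queries. A single query already gives $G\ge c$ on $E$, so only levels $s\in[c,1]$ matter.

Parametrize a line as $x_0+\zeta e$, with $x_0\in E$ and $|e|=1$. Then $G$ is entire in $\zeta$, and $|G|\le\sigma^{-2}ne^{C(1+|\zeta|^2)}$. At the real point $\zeta=R=C'\sqrt\ell$, with $C'$ large, Gaussian decay gives $G\le c/2$.

Apply Jensen's formula to $G-s$ on the disc with center $R$ and radius $4R$. It gives $O(\ell)$ zeros within distance $2R$ of $R$. That smaller disc contains all parameters of points in $E$. ∎

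**Lemma B.2.** *Let $S$ be a compact subset of a fixed box, with volume at least $c$. Suppose $S$ meets each axis-parallel line in at most $P$ intervals. The empirical distribution of optimal $B$-means centers of $S$ is within $W_1$-distance $C(P/b)^{1/2}$ of the uniform distribution on $S$, where $b=B^{1/(5d)}$.*

*Proof.* We may assume that $\varepsilon=P/b\ge1/b$ is small. Rescale so that $|S|=B$. The *cost* of a finite set $Y$ on a region is the integral of $\operatorname{dist}(x,Y)^2$ over that region.

*Reduction to cubes.* Tile space by cubes of side $a=b^2$. Let $S'$ be the union of those more than half filled by $S$. The total variation of $1_S$ is at most $CPB^{1-1/d}$. The $L^1$ Poincaré inequality on each cube gives
$$|S\triangle S'|\le CaPB^{1-1/d}=C\varepsilon B/b^2 .$$
Let $Y_0$ be a grid of spacing $b$ covering a box around $S\cup S'$. It has $O(\varepsilon B)$ points and covering radius at most $R=\sqrt d\,b$. Any set containing $Y_0$ therefore has cost $O(\varepsilon B)$ on $S\triangle S'$.

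Define
$$\kappa=\inf_{m\ge1}\ m^{2/d}\min_{|Y|=m}\int_{[0,1]^d}\operatorname{dist}(x,Y)^2dx .$$
It is positive, since $m$ balls of volume $1/(2m)$ miss half the cube.

*Upper bound on the optimal cost.* Take a configuration within $\varepsilon$ of this infimum. Repeat it periodically and scale it to $\vartheta$ points per unit volume. Translate it uniformly at random, and keep the points within distance $R$ of a given cube $Q$ of the tiling.

The expected number of points is at most $\vartheta(a+2R)^d$. The expected value of $\int_Q\min\{\operatorname{dist}^2,R^2\}$ is at most $(\kappa+\varepsilon)\vartheta^{-2/d}a^d$. By Carathéodory's theorem, this pair of expectations is a convex combination of the pairs attained by three configurations.

Use those three configurations on the cubes of $S'$ in the corresponding proportions, rounding down, and add $Y_0$. At most three cubes are left over, and their cost is at most $3a^dR^2=O(\varepsilon B)$. With $\vartheta=1-C\varepsilon$ and $C$ large, the result has at most $B$ points. Its cost on $S$ is at most $(\kappa+O(\varepsilon))B$.

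*Counts in the cubes.* Let $Z$ be optimal and let $Z'=Z\cup Y_0$. The cost of $Z'$ on $S'$ is at most $(\kappa+O(\varepsilon))B$. Put $m_Q=|Z'\cap Q|/a^d$.

A point of $Q$ farther than $R$ from $\partial Q$ has its nearest point of $Z'$ inside $Q$. By the definition of $\kappa$, the cost on $Q$ is therefore at least
$$\kappa(a-2R)^{d+2}(m_Qa^d)^{-2/d}\ge(1-O(\varepsilon))\,\kappa a^dm_Q^{-2/d}.$$
So, over the cubes of $S'$, the averages of $m_Q^{-2/d}$ and of $m_Q$ are both at most $1+O(\varepsilon)$. For all $m>0$,
$$m^{-2/d}-1+\tfrac2d(m-1)\ge c\min\{|m-1|,(m-1)^2\}.$$
Hence the average of $|m_Q-1|$ is $O(\sqrt\varepsilon)$.

All but an $O(\sqrt\varepsilon)$ fraction of the mass of $Z$ can thus be matched to mass of $S$ in the same cube. In the original scale, the cubes have diameter $O(b^{-3})=O(\varepsilon)$. This proves the bound. ∎

Apply Lemma B.2 to $S=\mathcal C_t$, with $P=O(\ell)$ from Lemma B.1. The resulting distance is negligible, uniformly in $t$. The function $\operatorname{dist}(\cdot,S)$ is 1-Lipschitz and vanishes on $S$, so moving each center to a nearest point of $S$ at most doubles that distance. This completes case 3.
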